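\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}

\title{Contraction of Hodgkin--Huxley Neurons\\ Induced by Strong White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron that repeatedly receives the same fluctuating current tends to repeat its response, whatever its initial state.
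This paper proves a strong-noise version of this property for single-compartment conductance-based models, including the four-dimensional Hodgkin--Huxley equations with their original parameters.
Besides monotonicity and growth conditions met by the usual currents and rate functions, we assume only that the opening rate of every gate is unbounded.
If the white-noise current is strong enough and the deterministic stimulus is bounded by a fixed multiple of the noise intensity, then the model is $L^1$-contracting in a Finsler distance, at a rate independent of the intensity and of the stimulus.
In particular, any two trajectories synchronize exponentially almost surely.
The noise threshold is not explicit.
Two negative results, valid for all distances that are locally comparable to the Euclidean one uniformly in time, delimit the theorem.
For each $p>1$, the Hodgkin--Huxley model is not $L^p$-contracting once the noise is large.
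A one-gate model with a bounded opening rate and a suitable periodic stimulus is not even $L^1$-contracting at large noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When one realization of a noisy current is injected into a neuron several times, the spike trains of different trials nearly coincide \cite{bryant,mainen}.
This property is called reliability.
In a model, it means that trajectories driven by a common noise forget their initial conditions.
For the Hodgkin--Huxley equations \cite{hh} and their variants it has been observed in simulations \cite{pakdaman,zhou}, and it has been analyzed for phase models of oscillators \cite{teramae,lin}.
We are not aware of a proof of global exponential synchronization for the Hodgkin--Huxley equations themselves.

Contraction theory \cite{lohmiller,forni} is a natural setting for this question.
Lee, Burghi, and Sepulchre \cite{lee} designed deterministic inputs that make simplified neuron models contracting, and suggested that noise could do the same.
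Koo, Lee, and Shim \cite{koo} characterized $L^p$-contraction under common noise in a given Finsler distance by a differential inequality; see also \cite{wu}.
They found a suitable distance for a scalar double-well system and left neuronal models open.
The problem is to decide whether such a distance exists for a neuron, and for which $p$.

The available criteria do not decide this.
The large-noise results in \cite{fgs,monmarche23} need noise in every coordinate and a drift that contracts outside a compact set.
Degenerate noise is allowed in \cite{monmarche26}, but contraction at infinity is still assumed.
In the Hodgkin--Huxley model, noise enters one of four coordinates, and the symmetric part of the Jacobian has arbitrarily large eigenvalues at high voltage.
For order-preserving systems, mixing implies synchronization \cite{fgs2,butkovsky}, but the recovery variables of a neuron provide negative feedback.
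Ergodicity is known for stochastic Hodgkin--Huxley models \cite{hopfner}, and Wasserstein contraction is known for a simplified voltage--conductance model \cite{herda}.
These results compare laws, and the noise-induced contraction in \cite{herda} uses a mirror coupling in place of a common noise.

This paper settles the problem for strong noise.
Theorem~\ref{thm:main} shows that a conductance-based model with regular, monotone kinetics and unbounded opening rates is $L^1$-contracting once the noise is large, uniformly over stimuli bounded by a fixed multiple of the noise intensity.
There is no restriction on the number of gates or the size of the conductances.
The mechanism is that strong noise suppresses the negative feedback in the variational dynamics.
The positive feedback that remains need not be small, and it is controlled by mixing.
We then prove that neither the exponent nor the condition on opening rates can be relaxed in general.
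For each $p>1$, strong noise rules out $L^p$-contraction of the Hodgkin--Huxley model in every locally uniform distance (Theorem~\ref{thm:Lp}).
One gate with a bounded opening rate can rule out $L^1$-contraction in the same sense (Theorem~\ref{thm:slow}).

Section~\ref{sec:setup} describes the models.
Section~\ref{sec:L1} treats $p=1$ and Section~\ref{sec:Lp} treats $p>1$.
Section~\ref{sec:further} discusses opening rates and robustness, and Section~\ref{sec:conclusion} lists open questions.
Moment and mixing estimates are proved in the appendix.

\textit{Notation:}
The $1$-norm of a vector is $\|\cdot\|$.
We write $\jb{u}\coloneqq1+|u|$ and $a^\pm\coloneqq\max\{\pm a,0\}$, and use $\wedge$ and $\vee$ for minimum and maximum.
The derivative of $f$ at $x$ in direction $v$ is $df(x)v$.

\section{Problem Setup}
\label{sec:setup}

\subsection{System and Trajectories}

A neuron with unit capacitance, voltage $V$, and gates $w_1,\dots,w_N$ is described by
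\begin{equation}
\label{eqn:model}
\begin{aligned}
dV&=\big(I(t)-J(V,w)\big)dt+\sigma\,dW_t,\\
dw_j&=\big(\alpha_j(V)(1-w_j)-\beta_j(V)w_j\big)dt,\qquad j=1,\dots,N.
\end{aligned}
\end{equation}
The state is $x=(V,w)\in\calX\coloneqq\bbR\times[0,1]^N$.
Here $W$ is a scalar Wiener process, the stimulus $I$ is a bounded deterministic Borel function, $J$ is the ionic current, and $\alpha_j$ and $\beta_j$ are the opening and closing rates.

\begin{hypothesis}
\label{hyp:current}
The function $J$ is $C^1$, and there are $g,L>0$ such that, on $\calX$ and for all $j$,
\[
\sgn(V)J\geq g|V|-L,\qquad |\partial_VJ|\leq L,\qquad |\partial_{w_j}J|\leq L\jb{V},\qquad \sgn(V)\,\partial_{w_j}J\geq-L.
\]
\end{hypothesis}

The last inequality reflects that opening a gate does not lower a conductance.
Hypothesis~\ref{hyp:current} holds for every current of the form
\[
J=g_0(V-E_0)+\sum_i g_i\,q_i(V)\Big(\prod_j w_j^{p_{ij}}\Big)(V-E_i)
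\]
with $g_0>0$, $g_i\geq0$, and integers $p_{ij}\geq0$.
The factors $q_i$ represent instantaneous gates.
They may be any $C^1$ functions with values in $[0,1]$ and $\jb{V}q_i'(V)$ bounded.

We call a positive function $\varphi$ \emph{flat} at $+\infty$ (or $-\infty$) if it is bounded near that end and $V\varphi'(V)\to0$ there.
We call it \emph{steep} at that end if $|V|/\varphi(V)$ and $\varphi'(V)/\varphi(V)$ are both bounded near it and at least one of them tends to zero.

\begin{hypothesis}
\label{hyp:rates}
Each rate $\varphi\in\{\alpha_j,\beta_j\}$ is positive and $C^1$, satisfies $|\varphi'|\leq L\varphi$, and is flat or steep at each end of $\bbR$.
Each gate has a polarity $\varsigma_j\in\{1,-1\}$ with $\varsigma_j\alpha_j'\geq0\geq\varsigma_j\beta_j'$.
\end{hypothesis}

\begin{hypothesis}
\label{hyp:opening}
Every opening rate $\alpha_j$ is unbounded.
\end{hypothesis}

Activation gates have $\varsigma_j=1$ and inactivation gates have $\varsigma_j=-1$.
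The customary rate functions $e^y$, $1/(1+e^{-y})$, and $y/(1-e^{-y})$, with $y$ affine in $V$, all meet the regularity conditions in Hypothesis~\ref{hyp:rates}.

\begin{example}[Hodgkin--Huxley model]
\label{ex:hh}
The gates are $m,h,n$, with $\varsigma_m=\varsigma_n=1$ and $\varsigma_h=-1$, and
\[
J=120m^3h(V-50)+36n^4(V+77)+0.3(V+54.4),
\]
\begin{align*}
\alpha_m&=\frac{0.1(V+40)}{1-e^{-(V+40)/10}},&
\alpha_h&=0.07e^{-(V+65)/20},&
\alpha_n&=\frac{0.01(V+55)}{1-e^{-(V+55)/10}},\\
\beta_m&=4e^{-(V+65)/18},&
\beta_h&=\frac{1}{1+e^{-(V+35)/10}},&
\beta_n&=0.125e^{-(V+65)/80}.
\end{align*}
Hypotheses~\ref{hyp:current}--\ref{hyp:opening} hold.
They also hold for the Morris--Lecar \cite{morris} and Wang--Buzs\'aki \cite{wang} models.
\end{example}

Since the noise is additive, \eqref{eqn:model} can be solved path by path.
By Lemma~\ref{lem:basic}, it defines a global $C^1$ flow $\phi_{s,t}:\calX\to\calX$ for $t\geq s$.
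All trajectories below are driven by the same $W$.

\subsection{Finsler Distance and Contraction}

We use the definitions of \cite{koo} on the invariant convex set $\calX$.
A \emph{Finsler structure} is a family of continuous functions $F_t(x,v)$ that are positively homogeneous in $v$ and positive for $v\neq0$.
Its distance $\sfd_t(x,x')$ is the infimum of $\int F_t(\Gamma,\dot\Gamma)\,dr$ over regular piecewise $C^1$ curves $\Gamma$ in $\calX$ from $x$ to $x'$.

\begin{definition}
System \eqref{eqn:model} is \emph{$L^p$-contracting} in $\sfd_t$ with rate $\lambda>0$ if
\[
\big\|\sfd_t(\phi_{s,t}(x),\phi_{s,t}(x'))\big\|_{L^p}\leq e^{-\lambda(t-s)}\sfd_s(x,x')\qquad\text{for all }t\geq s,\ x,x'\in\calX.
\]
\end{definition}

Negative results must exclude distances that simply shrink with time.

\begin{definition}
A distance $\sfd_t$ is \emph{locally uniform} if, for each compact $Q\subseteq\calX$, there is $c_Q$ such that $c_Q^{-1}\|x-x'\|\leq\sfd_t(x,x')\leq c_Q\|x-x'\|$ for all $t$ and all $x,x'\in Q$.
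\end{definition}

Every time-independent Finsler distance is locally uniform.

\section{$L^1$-Contraction}
\label{sec:L1}

\subsection{Variational Dynamics}

Fix $M\geq0$, and let $\sigma\geq1$ and $|I|\leq M\sigma$.
Put $U\coloneqq V/\sigma$ and $X\coloneqq(U,w)$, so that $dU=D(t,X)dt+dW_t$ with
\begin{equation}
\label{eqn:drift}
\sgn(u)D\leq-g|u|+C,\qquad |D|\leq C\jb{u}.
\end{equation}
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the model and $M$.
Rates and their derivatives are evaluated at $V=\sigma U$, and $\gamma_j\coloneqq\alpha_j+\beta_j$.

We write a variation of $X$ as $v=(\xi,\eta)$, where $\xi=\delta U$ and $\eta_j=\varsigma_j\,\delta w_j$, and set $|v|\coloneqq|\xi|+\sum_j|\eta_j|$.
With an auxiliary input $\theta$, the variational dynamics read
\begin{equation}
\label{eqn:var}
\dot\xi=a\xi+\sum_jb_j\eta_j+\theta,\qquad \dot\eta_j=-\gamma_j\eta_j+S_j\xi,
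\end{equation}
where $a=-\partial_VJ$, $b_j=-\varsigma_j\partial_{w_j}J/\sigma$, and $S_j=\sigma\big(|\alpha_j'|(1-w_j)+|\beta_j'|w_j\big)$.
Hypotheses~\ref{hyp:current} and~\ref{hyp:rates} give
\begin{gather}
|a|\leq L,\qquad |b_j|\leq L\jb{U},\qquad 0\leq S_j\leq L\sigma\gamma_j,\qquad \gamma_j\geq\gamma_0\coloneqq\min_i\big(\alpha_i(0)\wedge\beta_i(0)\big),\label{eqn:coeff}\\
b_j^-\leq L\big((\varsigma_jU)^++1/\sigma\big).\label{eqn:sign}
\end{gather}

The $b_j$ are the only off-diagonal coefficients that can be negative.
By \eqref{eqn:sign}, a gate gives appreciable negative feedback only on the half-line $\varsigma_jU>0$, where it opens.
There Hypothesis~\ref{hyp:opening} makes it relax quickly, so \eqref{eqn:var} should behave like a cooperative system.
For a cooperative system, the size of a nonnegative variation is a linear functional of it.
Its expectation is then a derivative of the Markov semigroup, which decays under mixing.
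The obstacle is that $S_j$ is of order $\sigma$ near $U=0$, so the argument cannot be carried out path by path.

\subsection{Main Result}

For a vector $v=(v_0,\dots,v_N)$ in the original coordinates, let $\|v\|_\sigma\coloneqq|v_0|+\sigma\sum_{j\geq1}|v_j|$.

\begin{theorem}
\label{thm:main}
Suppose that Hypotheses~\ref{hyp:current}--\ref{hyp:opening} hold, and let $M\geq0$.
There are $\sigma_0,\lambda,C>0$ such that the following hold for every $\sigma\geq\sigma_0$ and every stimulus with $|I|\leq M\sigma$.
\begin{enumerate}[label=(\alph*),nosep]
\item The formula
\begin{equation}
\label{eqn:F}
F_s(x,v)\coloneqq\bbE\sup_{t\geq s}e^{\lambda(t-s)}\|\partial_x\phi_{s,t}(x)v\|
\end{equation}
defines a Finsler structure with $\|v\|\leq F_s(x,v)\leq C\cosh(V/\sigma)\|v\|_\sigma$.
System \eqref{eqn:model} is $L^1$-contracting with rate $\lambda$ in the induced distance.
\item For all $s$ and all $x=(V,w)$ and $x'=(V',w')$ in $\calX$,
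\begin{equation}
\label{eqn:sync}
\bbE\sup_{t\geq s}e^{\lambda(t-s)}\|\phi_{s,t}(x)-\phi_{s,t}(x')\|\leq C\cosh\Big(\frac{|V|\vee|V'|}{\sigma}\Big)\|x-x'\|_\sigma.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_main}.
\end{proof}

We comment on the statement first.
\begin{enumerate}[label=(\roman*),nosep]
\item By \eqref{eqn:sync}, two trajectories synchronize almost surely at rate $\lambda$, with an integrable random prefactor.
Any fixed bounded stimulus is covered, whatever response it produces without noise.
\item The distance is locally uniform, and it is time-independent when $I$ is constant.
We do not claim that $F$ is $C^2$.
The differential condition of \cite{koo} is verified in integrated form.
\item The threshold $\sigma_0$ is not computed.
The proof uses the rate functions at voltages of order $\sigma$, so it makes no assertion about noise of physiological size.
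\item Measuring distance by the gradient of a solution of a Poisson equation is classical for scalar diffusions \cite{chen}.
Trading a variation for a shift of the noise is the method of Bismut, used here as in \cite{hm06}.
The new ingredients are gate estimates that are uniform in $\sigma$ and a small-gain argument that replaces order preservation.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

The proof has five steps:
\begin{itemize}[nosep]
\item \textit{Step 1:} Sensitivity of a gate at large voltages
\item \textit{Step 2:} Sensitivity of a gate over short times
\item \textit{Step 3:} Gradient bound for a Poisson equation
\item \textit{Step 4:} Small-gain estimate
\item \textit{Step 5:} Construction of the distance
\end{itemize}

Until Step 5, $x=(u,w)$ is the initial value of $X$, and $P_{s,t}$ denotes the transition operator of $X$.
The class of stimuli is invariant under time shifts, so we usually start at time $0$ with $W_0=0$.
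The symbol $o(1)$ denotes a deterministic quantity that vanishes as $\sigma\to\infty$, uniformly in the stimulus, the initial data, and the time horizon.

Let $\Theta(u)\coloneqq\cosh u$, and write $\calL f\coloneqq\frac12f''+Df'$ for functions of $u$.
By \eqref{eqn:drift}, there is $R\geq1$ such that
\begin{equation}
\label{eqn:lyap}
(\calL+1)\Theta\leq-\tfrac g2|u|\Theta\ \text{ for }|u|\geq R,\qquad\text{and hence}\qquad P_{0,t}\Theta\leq e^{-t}\Theta+K_0
\end{equation}
for a constant $K_0\geq1$.
Given $\rho\in(-\infty,1]$ and $T\in(0,\infty]$, we write $[Y]\coloneqq\bbE\int_0^Te^{\rho t}Y_t\,dt$.
Inside an integral, $\Theta$ means $\Theta(U_t)$.

\medskip
\textit{Step 1:} This is the only step that uses Hypothesis~\ref{hyp:opening} directly.

\begin{lemma}
\label{lem:outer}
Let $k\geq0$ be adapted and absolutely continuous, and let $\dot\eta=-\gamma_j\eta+S_jk$, with deterministic $k_0,\eta_0\geq0$.
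For each $\delta\in(0,1]$ and either sign,
\begin{equation}
\label{eqn:outer}
\big[\Theta|U|\eta1_{\{\pm U\geq\delta\}}\big]\leq C_\delta\Big(\Theta(u)\eta_0+\big[\eta1_{\{|U|\leq R\}}\big]\Big)+o_\delta(1)\Big(\Theta(u)k_0+\big[\Theta(k+|\dot k|)\big]\Big).
\end{equation}
If the sign is $\varsigma_j$, then $C_\delta$ may be replaced by $o_\delta(1)$.
The coefficients do not depend on $k$, $\rho$, or $T$.
\end{lemma}

\begin{proof}
Drop the index $j$.
After reflecting $u$ and exchanging $(w,\alpha,\beta)$ with $(1-w,\beta,\alpha)$ if necessary, we may assume that the sign is $+$ and $\alpha$ is nondecreasing.
Then $\beta$ is flat at $+\infty$.
If the original sign was $\varsigma_j$, no exchange is needed, and $\alpha$ is steep by Hypothesis~\ref{hyp:opening}.

Take a smooth $\chi:\bbR\to[0,1]$ that vanishes for $u\leq\delta/2$ and equals $1$ for $u\geq\delta$, and put $\Psi\coloneqq\chi\Theta$.
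By \eqref{eqn:lyap}, $(\calL+\rho)\Psi\leq-\frac g2|u|\Psi+C_\delta1_{\{|u|\leq R\}}$.
Apply It\^o's formula to the nonnegative processes $e^{\rho t}\Psi\eta$ and $e^{\rho t}\Psi(1-w)k$.
After localization, and using $\beta\leq\beta(0)$ on the support of $\Psi$, we get
\begin{align}
\big[\Psi(\gamma+\tfrac g2U)\eta\big]&\leq\Theta(u)\eta_0+C_\delta\big[\eta1_{\{|U|\leq R\}}\big]+[\Psi Sk],\label{eqn:o1}\\
\big[\Psi\alpha(1-w)k\big]&\leq\Theta(u)k_0+C_\delta\big[\Theta(k+|\dot k|)\big].\label{eqn:o2}
\end{align}
Let $\kappa\coloneqq\sup_{u\geq\delta/2}u/(\gamma(\sigma u)+gu/2)$, so that $\kappa\leq2/g$.
On $\{u\geq\delta/2\}$, a flat rate $\varphi$ satisfies $\sigma|\varphi'(\sigma u)|\leq(2/\delta)\sup_{V\geq\delta\sigma/2}V|\varphi'(V)|=o_\delta(1)$.
If $\alpha$ is steep, then
\[
\kappa\leq\frac1\sigma\sup_{V\geq\delta\sigma/2}\frac{V}{\alpha(V)}=o_\delta(1),\qquad
\kappa\sigma|\alpha'|\leq\Big(\sup_{V\geq\delta\sigma/2}\frac V{\alpha(V)}\Big)\Big(\sup_{V\geq\delta\sigma/2}\frac{|\alpha'(V)|}{\alpha(V)}\Big)\alpha=o_\delta(1)\,\alpha.
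\]
In all cases, $\kappa S\leq o_\delta(1)(1+\alpha(1-w))$ on the support of $\Psi$.
Multiply \eqref{eqn:o1} by $\kappa$ and use \eqref{eqn:o2}.
\end{proof}

\textit{Step 2:} Let $\zeta_j$ solve $\dot\zeta_j=-\gamma_j\zeta_j+S_j$ and vanish at the initial time.
It is the response of gate $j$ to a uniform shift of the path of $U$.
Pathwise, we only know that $0\leq\zeta_j\leq L\sigma$.

\begin{lemma}
\label{lem:inner}
For each $\varepsilon\in(0,1]$ there is $\tau\in(0,\varepsilon]$ such that, for all sufficiently large $\sigma$,
\[
\bbE\int_0^{2\tau}\Theta\jb{U}\zeta_j\,dt\leq\varepsilon\,\Theta(u)\qquad\text{for all }x\text{ and }j.
\]
\end{lemma}

\begin{proof}
Drop the index $j$.
Take $T=\infty$ and $\rho=-\mu$ with $\mu\geq1$, and put $Z\coloneqq[\Theta\jb{U}\zeta]$, which is finite by Lemma~\ref{lem:basic}.
Lemma~\ref{lem:outer} with $k=1$ and $\delta=1$, together with \eqref{eqn:lyap}, gives
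\begin{equation}
\label{eqn:Z}
Z\leq C\big[\zeta1_{\{|U|\leq R\}}\big]+o(1)\Theta(u).
\end{equation}

On $[-R-3,R+3]$, let $A(u)$ and $B(u)$ solve
\[
\tfrac12B''=(\mu+\gamma)B-1,\qquad \tfrac12A''=\mu A-\alpha B
\]
with zero boundary values.
Both are $C^3$.
Since $\mu(A+B)-\frac12(A+B)''=1-\beta B$, the maximum principle gives $A,B\geq0$ and $A+B\leq1/\mu$.
Hence $B''\geq-2$ and $A''\leq2$.
These one-sided bounds suffice to control first derivatives.
Indeed, $1/\mu\geq B(u\pm r)\geq\pm rB'(u)-r^2$ with $r=\mu^{-1/2}$, and the same holds for $1/\mu-A$.
Thus, for $|u|\leq R+2$,
\begin{equation}
\label{eqn:AB}
|A'|\vee|B'|\leq2\mu^{-1/2},\qquad |A''|+|B''|\leq4+4\gamma B.
\end{equation}

Let $\chi_i$, $i=0,1$, be smooth cutoffs equal to $1$ for $|u|\leq R+i$ and to $0$ for $|u|\geq R+i+1$.
By \eqref{eqn:AB}, $(\calL-\mu)(\chi_1B)\geq\chi_1\gamma B-C$.
It\^o's formula gives $[(\calL-\mu)(\chi_1B)]=-(\chi_1B)(u)\leq0$, and so
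\begin{equation}
\label{eqn:gB}
[\chi_1\gamma B]\leq C/\mu.
\end{equation}

The function $f\coloneqq A+Bw$ satisfies $\frac12\partial_u^2f+(\alpha-\gamma w)\partial_wf=\mu f-w$.
Differentiating in $u$ gives
\[
\tfrac12\partial_u^3f+(\alpha-\gamma w)\partial_w\partial_uf=\mu\,\partial_uf-\varsigma SB.
\]
Put $Y\coloneqq\varsigma\partial_uf+B\zeta$ and $Y'\coloneqq\varsigma\partial_u^2f+B'\zeta$.
In the It\^o differential of $Y$, the two terms containing $S$ cancel:
\[
dY=(\mu Y-\zeta)\,dt+Y'\,dU\qquad\text{while }|U|<R+3.
\]
Applying It\^o's formula to the bounded process $e^{-\mu t}\chi_0Y$, and then \eqref{eqn:AB} and \eqref{eqn:gB}, we find
\[
[\chi_0\zeta]=(\chi_0Y)|_{t=0}+\big[(\chi_0D+\chi_0')Y'+Y\calL\chi_0\big]\leq C\mu^{-1/2}(1+Z).
\]
With \eqref{eqn:Z}, this yields $Z\leq e^{-2}\varepsilon\Theta(u)$ when $\mu$ and $\sigma$ are large.
Take $\tau=\varepsilon\wedge\mu^{-1}$.
\end{proof}

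\textit{Step 3:} Consider the observable $\psi(x)\coloneqq(N+1)\sinh u+\cosh u\sum_j\varsigma_jw_j$.
It satisfies $|\psi|\leq C\Theta$ and $|d\psi\,v|\leq C\Theta|v|$, and
\begin{equation}
\label{eqn:psi}
d\psi(x)v\geq\Theta(u)|v|\qquad\text{whenever }\xi\geq0\text{ and all }\eta_j\geq0.
\end{equation}
Let $\nu\leq1\wedge(\gamma_0/2)$ be the rate in Lemma~\ref{lem:mixing}.
For a finite horizon $T$, define
\[
H(s,x)\coloneqq\int_s^Te^{\nu(t-s)}P_{s,t}\psi(x)\,dt\quad(s\leq T),\qquad H(s,x)\coloneqq0\quad(s>T),\qquad G\coloneqq\partial_uH.
\]
Lemma~\ref{lem:mixing} gives, uniformly in $s$, $T$, and $\sigma$,
\begin{equation}
\label{eqn:H}
|H(s,x)-H(s,0)|+\sum_j|\partial_{w_j}H(s,x)|\leq C\Theta(u).
\end{equation}
Integrating \eqref{eqn:duhamel} in $t$ shows that a solution of \eqref{eqn:var} with input $\theta$ satisfies
\begin{equation}
\label{eqn:star}
\bbE\int_s^Te^{\nu(t-s)}d\psi(X_t)v_t\,dt=dH(s,x)v_s+\bbE\int_s^Te^{\nu(t-s)}G(t,X_t)\theta_t\,dt.
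\end{equation}

\begin{lemma}
\label{lem:G}
For all sufficiently large $\sigma$, we have $|G(s,x)|\leq C\Theta(u)$ for all $s$, $T$, and $x$.
\end{lemma}

\begin{proof}
Take $s=0$ and let $\tau$ be as in Lemma~\ref{lem:inner}, with $\varepsilon$ chosen below.
Put $k_t\coloneqq(1-t/\tau)^+$, and let $\dot\eta_j=-\gamma_j\eta_j+S_jk$ with $\eta_j(0)=0$.
Then $0\leq\eta_j\leq\zeta_j$, and $v=(k,\eta)$ solves \eqref{eqn:var} with $\theta=\dot k-ak-\sum_jb_j\eta_j$.
Apply \eqref{eqn:star} from time $0$ and, conditionally, from a time $r\in[\tau,2\tau]$.
Subtracting gives
\begin{equation}
\label{eqn:Gid}
G(0,x)=e^{\nu r}\bbE\big(dH(r,X_r)v_r\big)+\bbE\int_0^{r\wedge T}e^{\nu t}\big(d\psi(X_t)v_t-G(t,X_t)\theta_t\big)dt.
\end{equation}
Average over $r$.
Since $k_r=0$, the first term and the term with $d\psi$ are bounded by $C_\tau\Theta(u)$, by \eqref{eqn:H} and Lemma~\ref{lem:inner}.
By \eqref{eqn:ibp}, the contribution of $\dot k$ is $1/\tau$ times
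\begin{align*}
\bbE\int_0^\tau e^{\nu t}G(t,X_t)\,dt&=\int_0^Te^{\nu t}\bbE\big(\psi(X_t)W_{t\wedge\tau}\big)dt\\
&=\int_0^{\tau\wedge T}e^{\nu t}\bbE\big(\psi(X_t)W_t\big)dt+e^{\nu\tau}\bbE\big((H(\tau,X_\tau)-H(\tau,0))W_\tau\big).
\end{align*}
This is bounded by $C\Theta(u)$, by \eqref{eqn:H}, \eqref{eqn:moment}, and the Cauchy--Schwarz inequality.
The same reasoning applies at every initial time $s\leq T$.
Thus $|G|\leq C_\tau\Theta+\calK|G|$, where
\[
\calK f(s,x)\coloneqq e^2L\,\bbE_{s,x}\int_s^{(s+2\tau)\wedge T}\Big(1+\jb{U_t}\sum_j\zeta_j(t)\Big)f(t,X_t)\,dt.
\]
By Lemma~\ref{lem:inner} and \eqref{eqn:lyap}, $\calK\Theta\leq C\varepsilon\Theta$.
Fix $\varepsilon$ so that $\calK\Theta\leq\Theta/2$.
Iteration gives $|G|\leq2C_\tau\Theta+\calK^i|G|$ for every $i$.
Finally, $\zeta_j\leq L\sigma$ and the Markov property imply
\[
\calK^i|G|(s,x)\leq\frac1{i!}\,\bbE_{s,x}\Big(\Big(C\sigma\int_s^T\jb{U_t}dt\Big)^i\sup_{s\leq t\leq T}|G(t,X_t)|\Big).
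\]
By Lemma~\ref{lem:basic}, the right-hand side is summable in $i$, so it tends to zero.
\end{proof}

\textit{Step 4:} Let $v$ solve \eqref{eqn:var} with $\theta=0$.
Let $\bar v=(\bar\xi,\bar\eta)$ solve the same equation with each $b_j$ replaced by $|b_j|$, starting from the componentwise absolute value of $v_0$.
By comparison, $|\xi|\leq\bar\xi$ and $|\eta_j|\leq\bar\eta_j$.
The key observation is that $\bar v$ also solves \eqref{eqn:var} itself, with input
\[
\theta=2\sum_jb_j^-\bar\eta_j.
\]
Take $\rho=\nu$ and $T<\infty$, and define the finite quantities
\[
\calN_0\coloneqq\Theta(u)|v_0|,\qquad \calN_1\coloneqq\big[\Theta|\bar v|\big],\qquad \calN_2\coloneqq\Big[\Theta\Big(\bar\xi+\jb{U}\sum_j\bar\eta_j\Big)\Big].
\]
By \eqref{eqn:psi}--\eqref{eqn:star} and Lemma~\ref{lem:G},
\begin{equation}
\label{eqn:g1}
\calN_1\leq C\calN_0+C[\Theta\theta].
\end{equation}
Now apply Lemma~\ref{lem:outer} with $k=\bar\xi$, noting that $[\Theta(k+|\dot k|)]\leq C\calN_2$.
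With $\delta=1$ and both signs, it gives $\calN_2\leq C(\calN_0+\calN_1)+o(1)\calN_2$.
Hence, for large $\sigma$,
\begin{equation}
\label{eqn:g2}
\calN_2\leq C(\calN_0+\calN_1).
\end{equation}
With general $\delta$ and the sign $\varsigma_j$, it gives, in view of \eqref{eqn:sign},
\begin{equation}
\label{eqn:g3}
[\Theta\theta]\leq2L(\delta+1/\sigma)\calN_1+o_\delta(1)(\calN_0+\calN_2).
\end{equation}
Choose $\delta$ small and then $\sigma_0$ large.
Inequalities \eqref{eqn:g1}--\eqref{eqn:g3} then yield $\calN_2\leq C\calN_0$.
Letting $T\to\infty$,
\begin{equation}
\label{eqn:key}
\bbE\int_0^\infty e^{\nu t}\Big(|\xi|+\jb{U}\sum_j|\eta_j|\Big)dt\leq C\Theta(u)|v_0|.
\end{equation}

\medskip
\textit{Step 5:} Let $\Xi\coloneqq\sup_{t\geq0}e^{\nu t}|\xi_t|$.
Integrating the equation for $e^{\nu t}\xi$ and using \eqref{eqn:key} gives $\bbE\,\Xi\leq C\Theta(u)|v_0|$.
Since $\nu\leq\gamma_0/2$,
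\[
\frac d{dt}\big(e^{\nu t}|\eta_j|\big)\leq\gamma_j\Big(L\sigma\Xi-\tfrac12e^{\nu t}|\eta_j|\Big),\qquad\text{so}\qquad \sup_{t\geq0}e^{\nu t}|\eta_j|\leq|\eta_j(0)|+2L\sigma\Xi.
\]
In the original coordinates, these bounds read
\begin{equation}
\label{eqn:max}
\bbE\sup_{t\geq s}e^{\nu(t-s)}\|\partial_x\phi_{s,t}(x)v\|\leq C\cosh(V/\sigma)\|v\|_\sigma.
\end{equation}
Set $\lambda\coloneqq\nu/2$.
Integrating \eqref{eqn:max} along the segment from $x$ to $x'$ proves (b).

The bounds on $F$ follow from \eqref{eqn:max} and the choice $t=s$ in \eqref{eqn:F}.
If the supremum in \eqref{eqn:F} is restricted to $t\leq T$, the result is continuous in $(x,v)$ by Lemma~\ref{lem:basic}-(b) and dominated convergence.
By \eqref{eqn:max}, it converges to $F_s$ locally uniformly as $T\to\infty$.
Hence $F$ is a Finsler structure.
The Markov property gives
\[
\bbE F_t\big(\phi_{s,t}(x),\partial_x\phi_{s,t}(x)v\big)=\bbE\sup_{r\geq t}e^{\lambda(r-t)}\|\partial_x\phi_{s,r}(x)v\|\leq e^{-\lambda(t-s)}F_s(x,v).
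\]
As in \cite[Sec.~3.3]{koo}, integrate this along a curve from $x$ to $x'$ and take the infimum over curves.
This proves (a).\qed

\section{Failure of $L^p$-Contraction for $p>1$}
\label{sec:Lp}

\subsection{The Critical Exponent}

For elliptic diffusions that contract outside a compact set, strong enough noise gives $L^p$-contraction for any fixed $p$ \cite{monmarche23}.
The Hodgkin--Huxley model behaves in the opposite way.

\begin{theorem}
\label{thm:Lp}
Consider Example~\ref{ex:hh}, and let $p>1$ and $M\geq0$.
There is $\sigma_1$ such that, for $\sigma\geq\sigma_1$ and $|I|\leq M\sigma$, the system is not $L^p$-contracting in any locally uniform distance.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_Lp}.
\end{proof}

\begin{enumerate}[label=(\roman*),start=5,nosep]
\item Together, Theorems~\ref{thm:main} and~\ref{thm:Lp} show that the supremum of the admissible exponents tends to $1$ as $\sigma\to\infty$.
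In particular, at large noise no time-independent Riemannian metric gives mean-square contraction, although trajectories do synchronize.
\item The cause is a rare event.
With probability about $1/\sigma$, the voltage falls just far enough to start resetting $h$ and then returns.
This amplifies a variation by a factor of about $\sigma$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:Lp}}
\label{sec:proof_Lp}

Fix $\varepsilon\in(0,1/4)$ with $p(1-\varepsilon)>1+\varepsilon$, and put $\ell\coloneqq\ln\sigma$.
A small $\tau>0$, independent of $\sigma$, is fixed in Step 2.
Throughout, $\sigma$ is large.

\medskip
\textit{Step 1: A rare event.}
Let $\omega$ be the piecewise linear function with values $30$, $-40+2\varepsilon$, $-40+2\varepsilon$, $30$ at $0,\frac13,\frac23,1$.
Divide time into blocks of length $\tau$.
A block that starts with $U\in[\frac32,\frac52]$ is \emph{good} if it consists of the following parts.
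\begin{itemize}[nosep]
\item Plateau: $U\in[1,3]$ during the first quarter of the block.
\item Descent: $V$ first hits $30\ell$ at a time $t_1$ in the second quarter, and $U\leq4$ until then.
\item Dip: $|V(t_1+r\ell^2/\sigma^2)/\ell-\omega(r)|\leq\varepsilon$ for $r\in[0,1]$.
\item Ascent: $20\ell\leq V\leq4\sigma$ until the end of the block, at which $U\in[\frac32,\frac52]$.
\end{itemize}
Suppose first that $U$ is a Wiener process.
The first three parts then have conditional probabilities bounded below independently of $\sigma$, the dip by Brownian scaling.
The ascent starts at distance at least $9\ell/\sigma$ from its lower barrier for $U$, and lasts between $\tau/4$ and $\tau$.
For such times, the Dirichlet heat kernel of an interval, integrated over a fixed interior subinterval, is at least a constant times the distance to the boundary.
So the block is good with probability at least $c_{\tau,\varepsilon}/\sigma$.

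The true drift is bounded by a constant while $|U|\leq5$.
Up to the exit from this region, the Girsanov density therefore has moments of all orders bounded independently of $\sigma$.
By H\"older's inequality, the block is good with conditional probability at least $c_{\tau,\varepsilon}\sigma^{-1-\varepsilon}$.

\medskip
\textit{Step 2: Between dips.}
Suppose that the first $i$ blocks are good.
The dips cut $[0,i\tau]$ into \emph{arcs} of length at most $2\tau$, and every arc but the last contains a plateau.
On an arc, $20\ell\leq V\leq4\sigma$.
The formulas in Example~\ref{ex:hh} then give, with $C$ independent of $\tau$ and $\sigma$,
\[
S_h\leq C,\quad \gamma_h\leq2,\quad 0\leq b_h\leq C,\qquad S_j\leq C\sigma,\quad |b_j|\leq C\gamma_j/\sigma\quad(j=m,n).
\]
For a solution of \eqref{eqn:var} with $\theta=0$, put $z\coloneqq(|\eta_m|+|\eta_n|)/\sigma$.
Assume that at the start of an arc
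\begin{equation}
\label{eqn:cone}
\eta_h>0,\qquad |\xi|+z\leq\sigma^{-1/2}\eta_h,
\end{equation}
and normalize so that $\eta_h=1$ there.
Let $\Xi$ be the maximum of $|\xi|$ on the arc.
For $j=m,n$, integrate $\frac d{dt}|\eta_j|+\gamma_j|\eta_j|\leq C\sigma|\xi|$.
This bounds both $z$ and $\int|b_j\eta_j|dt$ by $C(\sigma^{-1/2}+\tau\Xi)$.
Consequently, with the integral taken from the start of the arc,
\[
|\eta_h-1|\leq C\tau(1+\Xi),\qquad \Big|\xi-\int b_h\eta_h\,dt\Big|\leq C(\sigma^{-1/2}+\tau\Xi).
\]
For small $\tau$ and $\sigma^{-1/2}\leq\tau^2$, it follows that $\Xi\leq C\tau$, $z\leq1$, and $\frac12\leq\eta_h\leq2$.

On the second half of a plateau we have $m\geq\frac12$, because $\alpha_m\geq c\sigma$ and $\beta_m\leq1$.
So $b_h\geq7$ there.
At the end of an arc with a plateau, therefore, $\xi\geq c\tau-C\tau^2$.
Also $1-h\geq c\tau$ at that time, since $\frac d{dt}(1-h)\geq\frac12-2(1-h)$ on the arc.
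Fix $\tau$ so small that these conclusions hold and $c\tau-C\tau^2>0$.
From now on, constants may depend on $\tau$ and $\varepsilon$.

\medskip
\textit{Step 3: Amplification in a dip.}
A dip lasts $\ell^2/\sigma^2$, and $|b_j|\leq C\ell/\sigma$ during it.
If $\Xi'$ is the maximum of $|\xi|$ on the dip, then $|\eta_j|\leq C\sigma(1+\Xi')$ by \eqref{eqn:coeff}.
Thus $|\dot\xi|\leq C\ell(1+\Xi')$, and $\xi$ changes by $o(1)$.
So $c\leq\xi\leq C$ and $z\leq C$ throughout the dip.

Next, $\alpha_h\leq C\sigma^{2-\varepsilon/20}$ on the dip.
Hence $\int\gamma_h\,dt=o(1)$, and $1-h\geq c$ throughout.
On the middle third, $\alpha_h\geq c\sigma^{2-3\varepsilon/20}$.
Since $S_h\geq\sigma\alpha_h(1-h)/20$, at the end of the dip we have
\[
\eta_h\geq c\sigma\int\alpha_h\,dt\geq c\,\ell^2\sigma^{1-3\varepsilon/20}\geq\sigma^{1-\varepsilon}.
\]
In particular, \eqref{eqn:cone} holds at the start of the next arc.

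Start from an interior point with $U=2$, with $\eta_h=1$ and all other components of $v$ equal to zero.
After $i$ good blocks, the state lies in the compact set $Q\coloneqq\{\frac32\leq U\leq\frac52\}$, and $\eta_h\geq\frac12\sigma^{(1-\varepsilon)i}$.
Therefore
\[
\bbE\big(|\eta_h(i\tau)|^p1_Q(X_{i\tau})\big)\geq2^{-p}\big(c\,\sigma^{p(1-\varepsilon)-1-\varepsilon}\big)^i.
\]
For large $\sigma$ this is unbounded in $i$, and Lemma~\ref{lem:necessary} completes the proof.\qed

\section{Further Discussions}
\label{sec:further}

\subsection{The Role of the Opening Rates}

Hypothesis~\ref{hyp:opening} treats opening and closing differently.
To see that this asymmetry is real, consider the one-gate model
\begin{equation}
\label{eqn:slow}
J=(1+w)V,\qquad \alpha(V)=\frac1{1+e^{-V}},\qquad \beta(V)=e^{-V}.
\end{equation}
It satisfies Hypotheses~\ref{hyp:current} and~\ref{hyp:rates}.
With the current $(2-w)V$ instead, Theorem~\ref{thm:main} would apply to the gate $1-w$.

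\begin{theorem}
\label{thm:slow}
There is a bounded periodic function $I_*$ such that, for all sufficiently large $\sigma$, model \eqref{eqn:slow} with $I=\sigma I_*$ is not $L^1$-contracting in any locally uniform distance.
\end{theorem}

\begin{proof}
We construct a horseshoe.
Write $I_*=\Lambda\iota$ and $y=V/(\sigma\Lambda)$ with $\Lambda\geq1$, so that
\[
dy=(\iota-(1+w)y)\,dt+\Lambda^{-1}dW_t.
\]
Let $\varepsilon>0$ be small.
A \emph{pulse} of size $z$ means $\iota=z\varepsilon^{-6}$ for a time $\varepsilon^6$, and a \emph{pause} means $\iota=0$.
For $k\in\{2,5\}$, a \emph{round} is the sequence
\[
\text{pause }\varepsilon,\quad\text{pulse }\varepsilon^{-4},\quad\text{pause }2k\varepsilon^3,\quad\text{pulse }-\varepsilon^{-4}+2k/\varepsilon-8,\quad\text{pause }\varepsilon,\quad\text{pulse }8+k.
\]
Suppose that a round starts with $|y_0|\leq6$ and $w\leq\varepsilon^2$, and that the oscillation of $W/\Lambda$ during it is at most $\varepsilon$.
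Let $\sigma$ be large, depending on $\varepsilon$.
Each pulse then translates $y$ by its size, up to $O(\varepsilon)$.

Always $\dot w\leq1$.
Moreover, $\dot w=1-w+o(1)$ for $y\geq\frac14$, and $\dot w\leq o(1)$ for $y\leq-\frac14$.
So after the first pulse, $w=\varepsilon q+O(\varepsilon^2)$ for some $q\in[0,1]$, where $q=1$ if $y_0\geq\frac12$ and $q=0$ if $y_0\leq-\frac12$.
During the second pause, $y=\varepsilon^{-4}+O(1/\varepsilon)$ and $w$ changes by $O(\varepsilon^3)$.
Hence $y$ decreases by $2k/\varepsilon+2kq+O(\varepsilon)$.
During the third pause, $y=y_0-2kq-8+O(\varepsilon)\leq-1$, which brings $w$ down to $o(1)$.
The round therefore ends with
\[
y=y_0+k(1-2q)+O(\varepsilon),\qquad w\leq\varepsilon^2.
\]

Let one period of $\iota$ be a round with $k=2$ followed by a round with $k=5$.
Fix $\varepsilon$ small.
Then fix $\Lambda$ so that, with probability at least $\frac12$, the oscillation of $W/\Lambda$ over a period is at most $\varepsilon$.
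On this event, the period map sends $Q\coloneqq\{|y|\leq3,\ w\leq\varepsilon^2\}$ into $\{w\leq\varepsilon^2\}$.
It sends points of $Q$ with $y=-3,-1,1,3$ to points with $y=4,-4,4,-4$, respectively, up to $O(\varepsilon)$.

Call a curve in $Q$ a \emph{crossing} if it joins the sides $y=\pm3$.
The image of any crossing thus contains three crossings with disjoint parameter intervals.
Start from the segment $w=\varepsilon^2/2$ in $Q$.
With probability at least $2^{-i}$, its image after $i$ periods contains $3^i$ crossings.
The expected length of the part of the image in $Q$ is therefore unbounded.
By Lemma~\ref{lem:necessary}, integrated along the segment, this excludes $L^1$-contraction.
\end{proof}

\subsection{Steady-State Response and Incremental Input-to-State Stability}

Theorem~\ref{thm:main} implies that the neuron acts as a causal filter of its input.
Its gain with respect to errors in the stimulus is bounded uniformly in $\sigma$.

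\begin{corollary}
\label{cor:iss}
Under the assumptions of Theorem~\ref{thm:main}, let $\sigma\geq\sigma_0$.
\begin{enumerate}[label=(\alph*),nosep]
\item As $s\to-\infty$, $\phi_{s,t}(x)$ converges in $L^1$ to a limit that does not depend on $x$.
The limit is determined by the stimulus and the noise up to time $t$.
\item Let $x_1$ and $x_2$ start from $(V,w)$ at time $s$, with stimuli $I_1$ and $I_2$ bounded by $M\sigma$.
Then
\[
\bbE\|x_1(t)-x_2(t)\|\leq C\cosh(V/\sigma)\int_s^te^{-\lambda(t-r)}|I_1(r)-I_2(r)|\,dr.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $s'\leq s$, condition on the state at time $s$ and use \eqref{eqn:sync} and \eqref{eqn:moment}.
This gives $\bbE\|\phi_{s',t}(x')-\phi_{s,t}(x)\|\leq C_{\sigma,x,x'}e^{-\lambda(t-s)}$, which proves (a).
For (b), interpolate linearly between $I_1$ and $I_2$.
The derivative of $x(t)$ along the interpolation is $\int_s^t\partial_V\phi_{r,t}(x(r))\,(I_2-I_1)(r)\,dr$.
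Apply \eqref{eqn:max} conditionally at time $r$, and then \eqref{eqn:lyap}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under Hypotheses~\ref{hyp:current}--\ref{hyp:opening} and for stimuli bounded relative to the noise, a strong white-noise current makes a conductance-based neuron $L^1$-contracting.
For the Hodgkin--Huxley equations, this proves exponential synchronization of any two trajectories at large noise, and no fixed exponent $p>1$ is possible there in a locally uniform distance.

The main open question is what happens at noise of physiological size, which these asymptotic estimates do not reach.
Colored inputs, multi-compartment cells, and synaptically coupled networks are also not covered.

\appendix
\section{Technical Lemmas}

In Lemmas~\ref{lem:basic} and~\ref{lem:mixing}, we assume Hypotheses~\ref{hyp:current} and~\ref{hyp:rates}, $\sigma\geq1$, and $|I|\leq M\sigma$, and we use the rescaled state $x=(u,w)$.
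Let $\Phi_{r,t}$ be the transition matrix of \eqref{eqn:var} with $\theta=0$.
Let $\calC$ be the class of $C^1$ functions $f$ with $|f|+\|df\|\leq Ke^{K|u|}$ for some $K$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[label=(\alph*),nosep]
\item Solutions exist globally for every continuous noise path, and for each $q\geq1$,
\begin{equation}
\label{eqn:moment}
\|e^{|U_t|}\|_{L^q}\leq C_q\exp(e^{-gt}|u|),\qquad t\geq0.
\end{equation}
\item For fixed $\sigma$ and $T<\infty$, both $\sup_{t\leq T}e^{|U_t|}$ and $\sup_{r\leq t\leq T}\|\Phi_{r,t}\|$ are at most $\Omega e^{K|u|}$.
Here $K$ is a constant, and $\Omega$ is a random variable that does not depend on $x$ and has all moments.
The same holds with $b_j$ replaced by $|b_j|$.
In particular, $P_{s,t}$ preserves $\calC$, locally uniformly in $s$ and $t$.
\item Let $f\in\calC$, and let $v$ solve \eqref{eqn:var} from a deterministic $v_s$, with an adapted input such that $\sup_{[s,t]}|\theta|$ has all moments.
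Then
\begin{gather}
\bbE\big(df(X_t)v_t\big)=dP_{s,t}f(x)v_s+\bbE\int_s^t\partial_uP_{r,t}f(X_r)\theta_r\,dr,\label{eqn:duhamel}\\
\bbE\int_s^t\partial_uP_{r,t}f(X_r)\theta_r\,dr=\bbE\Big(f(X_t)\int_s^t\theta_r\,dW_r\Big).\label{eqn:ibp}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $dO=-gO\,dt+dW_t$ with $O_0=0$, and put $Y\coloneqq U-O$, so that $\dot Y=D+gO$.
Either $Y$ and $U$ have the same sign, or $|U|+|Y|=|O|$.
In both cases \eqref{eqn:drift} gives $\frac d{dt}|Y|\leq-g|Y|+C\jb{O}$.
Hence
\[
|U_t|\leq e^{-gt}|u|+|O_t|+C\int_0^te^{-g(t-r)}\jb{O_r}\,dr.
\]
The process $O$ is Gaussian with bounded variance.
Jensen's inequality gives (a), and the Gaussian tail of $\sup_{t\leq T}|O_t|$ gives the first bound in (b).
By \eqref{eqn:coeff}, $|\eta_j(t)|\leq|\eta_j(r)|+L\sigma\sup_{[r,t]}|\xi|$.
Gronwall's inequality then gives $\|\Phi_{r,t}\|\leq C\sigma\exp(C\sigma\int_r^t\jb{U}dt')$, which completes (b).

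Identity \eqref{eqn:duhamel} follows from variation of constants and the Markov property.
The Malliavin derivative of $f(X_t)$ at time $r$ is $df(X_t)\Phi_{r,t}(1,0)$, which has all moments by (b).
Thus \eqref{eqn:ibp} is the duality between this derivative and the It\^o integral \cite[Sec.~1.3]{nualart}.
\end{proof}

The next lemma is a Harris-type estimate in the manner of \cite{hm11,hms}.
Its constants are independent of $\sigma$ because the proof never uses $S_j$.

\begin{lemma}
\label{lem:mixing}
There are $\nu\in(0,1\wedge(\gamma_0/2)]$ and $C$, independent of $\sigma$ and $I$, such that
\[
\int_s^\infty e^{\nu(t-s)}\Big(|P_{s,t}\psi(x)-P_{s,t}\psi(0)|+\sum_j|\partial_{w_j}P_{s,t}\psi(x)|\Big)dt\leq C\Theta(u).
\]
\end{lemma}

\begin{proof}
Take $s=0$ and write $P_t=P_{0,t}$.
For a constant $\varepsilon>0$ fixed below, define the seminorms
\[
\|f\|_a\coloneqq\sup_{x,x'}\frac{|f(x)-f(x')|}{2+\varepsilon\Theta(u)+\varepsilon\Theta(u')},\qquad \|f\|_b\coloneqq\sup_{x,j}\frac{|\partial_{w_j}f(x)|}{\Theta(u)}.
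\]

\textit{Coupling.}
Suppose that $\Sigma\coloneqq\Theta(u)+\Theta(u')\leq8K_0$.
Let $X$ start from $x$.
Put $\tilde U_t\coloneqq U_t+(u'-u)(1-t)^+$, and let $\tilde w$ solve the gate equations driven by $\tilde U$ from $w'$.
Then $|w_j-\tilde w_j|\leq e^{-\gamma_0(t-1)}$.
The process $\tilde X=(\tilde U,\tilde w)$ solves the system from $x'$ with noise $W+\int\theta\,dt$, where
\[
\theta=D(t,X)-D(t,\tilde X)-(u'-u)1_{\{t\leq1\}},\qquad |\theta|\leq C\jb{U}e^{-\gamma_0t}.
\]
The law of $W+\int\theta\,dt$ has entropy at most $\frac12\bbE\int\theta^2dt\leq C$ relative to Wiener measure \cite[Prop.~1]{lehec}.
Relative entropy does not increase under measurable maps, and $\tilde U=U$ after time $1$.
So, for $t\geq1$, the laws of $U|_{[1,t]}$ from $x$ and from $x'$ have relative entropy at most $C$.
Two laws with relative entropy at most $C$ have common mass at least $c_0\coloneqq\frac12e^{-C}$ \cite[Lemma~2.6]{tsybakov}.
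Hence the two processes can be coupled so that, with probability at least $c_0$, their voltages agree on $[1,t]$.
On that event, their gates differ by at most $e^{-\gamma_0(t-1)}$ at time $t$.

Set $\varepsilon\coloneqq c_0/(6K_0)$.
For $t\geq1$ and $\Sigma\leq8K_0$, this coupling and \eqref{eqn:lyap} give
\[
|P_tf(x)-P_tf(x')|\leq(2-c_0)\|f\|_a+Ce^{-\gamma_0t}\|f\|_b.
\]
For $\Sigma\geq8K_0$, any coupling gives the bound $(2+\frac34\varepsilon\Sigma)\|f\|_a$.
So there is a constant $\vartheta<1$ with
\begin{equation}
\label{eqn:na}
\|P_tf\|_a\leq\vartheta\|f\|_a+Ce^{-\gamma_0t}\|f\|_b,\qquad t\geq1.
\end{equation}

\textit{Gate derivatives.}
The variation whose only nonzero component is $\eta_j=\exp(-\int_0^t\gamma_j\,dr)$ solves \eqref{eqn:var} with $\theta=-b_j\eta_j$.
For this input, $\bbE\int_0^\infty\theta^2dt\leq C\jb{u}^2$.
Applying \eqref{eqn:duhamel} and \eqref{eqn:ibp} to $f-f(0)$, and then \eqref{eqn:moment}, we obtain
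\begin{equation}
\label{eqn:dw}
|\partial_{w_j}P_tf(x)|\leq Ce^{-\gamma_0t}\|f\|_b\Theta(u)+C\|f\|_a\jb{u}\exp(e^{-gt}|u|).
\end{equation}
In particular,
\begin{equation}
\label{eqn:nb}
\|P_tf\|_b\leq C_1\|f\|_a+Ce^{-\gamma_0t}\|f\|_b,\qquad t\geq1.
\end{equation}

By \eqref{eqn:na} and \eqref{eqn:nb}, for a large fixed $t_*$, every $P_{s,s+t_*}$ contracts $\|\cdot\|_a+\frac{1-\vartheta}{2C_1}\|\cdot\|_b$ by the factor $(1+\vartheta)/2$.
Thus $\|P_t\psi\|_a+\|P_t\psi\|_b\leq Ce^{-ct}$ for $t\geq1$, which controls the integral over $t\geq1$ if $\nu<c$.
For $t\leq1$, use $|P_t\psi|\leq C\Theta$, \eqref{eqn:dw}, and $\int_0^1\jb{u}\exp(e^{-gt}|u|)\,dt\leq C\Theta(u)$.
\end{proof}

\begin{lemma}
\label{lem:necessary}
Suppose that \eqref{eqn:model} is $L^p$-contracting in a locally uniform distance.
For each compact $Q\subseteq\calX$ there is $C_Q$ such that
\[
\bbE\big(\|\partial_x\phi_{0,t}(x)v\|^p\,1_Q(\phi_{0,t}(x))\big)\leq C_Q\|v\|^p
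\]
for all $t\geq0$, all $v$, and all $x\in Q$ interior to $\calX$.
\end{lemma}

\begin{proof}
Let $Q'$ be the closed unit neighborhood of $Q$ in $\calX$.
For small $r>0$, let $E_r$ be the event that $\phi_{0,t}(x)\in Q$ and $\phi_{0,t}(x+rv)\in Q'$.
Contraction gives
\[
\bbE\big(\|\phi_{0,t}(x+rv)-\phi_{0,t}(x)\|^p1_{E_r}\big)\leq c_{Q'}^{2p}\,r^p\|v\|^p.
\]
Divide by $r^p$, let $r\downarrow0$, and apply Fatou's lemma.
\end{proof}

\end{document}
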